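\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\widetilde{T}}

\begin{document}

\title{Worst-case reconstruction with prior support information and $\ell_p$ constraints: optimal sensing matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With Gaussian matrices, oversampling reduces the worst-case error of Weighted Basis Pursuit Dequantization ($\omega$-BPDQ$_p$) by at most a factor of order $\sqrt{\log m}$. We optimize over all decoders and all $m\times N$ matrices whose rows and columns are no longer than those of a $\pm1$ matrix. Suppose that the signal has at most $s$ nonzero entries outside a prior support of size $k$, where $s\geqslant2$, and that the noise is arbitrary with $\|n\|_p\leqslant m^{1/p}$. For $2\leqslant p\leqslant\infty$ and $1\leqslant q<3-2/p$, we prove that the minimax $\ell_q$ error has the exact order
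$$
m^{1/p-1/2}\big(k^{1/q-1/p}+s^{1/q-1/p}d^{1/2-1/p}\big),\qquad d=L/\log(m/(sL)),\quad L=\log(eN/s),
$$
provided that $2k\leqslant m\leqslant N$ and that $m$ exceeds $s^{\max\{1,2-2/q\}}L$ by a factor polylogarithmic in $s$. It is attained by $\omega$-BPDQ$_p$ with a suitable weight and a sparse matrix that has large entries and depends on the prior support. In this range, the optimal uniform $\ell_2$ error of the undithered quantizer with bin width $\alpha$ is of order $\alpha\sqrt{(k+sd)/m}$. For $k=0$ and larger $q$ we obtain a rate that is optimal up to logarithms among randomly signed matrices when $N\geqslant m^2$, and among all matrices when $m\leqslant\min\{s^{4(p-1)/(3p-2)},N/2\}$. We also treat matrices with a prescribed bound on their entries.
\end{abstract}

\section{Introduction}

Compressive sensing recovers a sparse vector $x\in\R^N$ from $m\leqslant N$ measurements $y=\Phi x+n$, where $\Phi\in\R^{m\times N}$ is chosen by the user and $n$ is noise \cite{FR}. An estimate $\T\subset[N]$ of the support is often available. It can be exploited by giving the weight $\omega_i=\theta\in(0,1]$ to the indices in $\T$ and the weight $\omega_i=1$ to the others \cite{FMSY}.

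The noise is often bounded rather than Gaussian. The main example is the mid-riser quantizer
\begin{equation}\label{quant}
y=Q_\alpha[\Phi x],\qquad (Q_\alpha[z])_i=\alpha\lfloor z_i/\alpha\rfloor+\alpha/2,
\end{equation}
for which $\|n\|_\infty\leqslant\alpha/2$. Jacques, Hammond and Fadili \cite{JHF} proposed an $\ell_p$ constraint with $p>2$ for such noise. Liu and Liang \cite{LL} combined it with weights in the model $\omega$-BPDQ$_p$:
\begin{equation}\label{model}
\hat x\in\arg\min_{z\in\R^N}\|z\|_{\omega,1}\ \text{ subject to }\ \|\Phi z-y\|_p\leqslant\epsilon,
\qquad \|z\|_{\omega,1}=\sum_i\omega_i|z_i|.
\end{equation}

The purpose of the $\ell_p$ constraint is to turn additional measurements into additional accuracy, but the known worst-case guarantees give little of this. The restricted isometry property RIP$_{p,2}$ used in \cite{JHF} gains a factor $\sqrt{p+1}$ and requires about $(s\log(N/s))^{p/2}$ Gaussian measurements. Dirksen, Lecu\'e and Rauhut \cite{DLR} replaced it by a robust null space property, which holds with about $s^{2-2/q}\log(eN/s)$ measurements for the $\ell_q$ error, $q\geqslant2$. Its weighted form $\omega$-RNSP$_{p,q}$ is established in \cite{LL}. The noise term in these two papers is of order $\epsilon/m^{1/p}$, which for \eqref{quant} is of order $\alpha$ whatever the value of $m$. Sparse matrices with RIP$_{p,p}$ are known, but they need at least about $s^p$ rows when $p>2$ \cite{AGR}. Polynomial decay in $m$ has been obtained for bounded signals by adding a random dither before quantization \cite{J16,MJCDV,CY}. Those results use the randomness of the dither, and do not give decay for \eqref{quant} or for arbitrary bounded noise.

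In this work we ask how small the worst-case error can be made by the choice of the matrix. A normalization is needed, since multiplying $\Phi$ by a constant divides the error by that constant. We call $\Phi$ \emph{admissible} if
\begin{equation}\label{adm}
\text{every row has $\ell_2$ norm at most }\sqrt N,\qquad\text{every column has $\ell_2$ norm at most }\sqrt m .
\end{equation}
These are the norms of a $\pm1$ matrix, and up to a constant those of a standard Gaussian matrix. The condition on the rows prevents the energy from being placed in a few amplified measurements.

In Section \ref{sec:main} we show that oversampling then reduces the error polynomially for every $p>2$. For $q<3-2/p$ and $m$ in the range \eqref{range}, we determine the minimax error up to constants, including the logarithms and the effect of the prior support, and show that $\omega$-BPDQ$_p$ attains it (Theorem \ref{main}). This also gives the smallest possible robustness constant in $\omega$-RNSP$_{p,q}$ (Remark \ref{rnsp}). For larger $q$ and no prior support, two further regimes appear (Theorem \ref{largeq}). In the first, the coordinatewise error under arbitrary bounded noise decays like $s/m$. In the second, our lower bound is proved only for matrices with random signs. The optimal matrices have large entries, so we also study matrices with entries at most $K\lesssim\sqrt{m/(s\log N)}$. For these we find the order for all $p,q\geqslant2$, up to a factor $\min\{p,\log m\}$ (Theorem \ref{bounded}).

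In Section \ref{sec:quant} we show that the results for $p=\infty$ hold unchanged for the quantizer \eqref{quant}.

The proofs combine several known tools. The construction stacks the expander matrices of Berinde et al.\ \cite{BGIKS}, one for each dyadic scale of the signal. Sparse sketches with several scales appear in \cite{GSTV}. The lower bounds use the covering estimate behind Sch\"utt's theorem \cite{Sch}, a Gaussian measure argument from vector balancing \cite{Gia}, and Maurey's sampling method \cite{Pis}. The corresponding design problem for Gaussian noise was solved by Cand\`es and Davenport \cite{CD}.

We use the following notation. All vectors and matrices are real, and $[N]=\{1,\ldots,N\}$. The $j$-th column of $\Phi$ is $\Phi_j$, and $e_j$ is the $j$-th unit vector. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\sigma_s(x)_1$ is the $\ell_1$ distance from $x$ to the $s$-sparse vectors. The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ are absolute unless a subscript indicates otherwise. For $p\geqslant2$ we often use
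\begin{equation}\label{interp}
\|z\|_p\leqslant\|z\|_2^{2/p}\|z\|_\infty^{1-2/p}.
\end{equation}

\section{$\omega$-BPDQ$_p$ and Its Optimal Reconstruction Guarantee}
\label{sec:main}

We first state the main theorem and prove its lower bound. We then construct a matrix with a matching null space property. The last two subsections deal with large $q$ and with bounded entries.

\subsection{The minimax error}

Throughout, $s\geqslant2$, $|\T|=k\geqslant0$, and $\Sigma$ is the set of vectors with at most $s$ nonzero entries outside $\T$.

\begin{definition}
The worst-case error of $\Phi$ at unit noise level is
$$
E_{p,q}(\Phi)=\inf_{\Delta:\R^m\to\R^N}\ \sup\big\{\|\Delta(\Phi x+n)-x\|_q:\ x\in\Sigma,\ \|n\|_p\leqslant m^{1/p}\big\}.
$$
\end{definition}

If $h\in\Sigma$ and $\|\Phi h\|_p\leqslant m^{1/p}$, then both $h$ and $-h$ can produce the observation $y=0$. By scaling,
\begin{equation}\label{twopoint}
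E_{p,q}(\Phi)\geqslant m^{1/p}\,\frac{\|h\|_q}{\|\Phi h\|_p}\qquad\text{for all }h\in\Sigma\setminus\{0\},
\end{equation}
where the quotient is infinite if $\Phi h=0$. All our lower bounds come from \eqref{twopoint}. For a standard Gaussian matrix, $\E\|\Phi e_1\|_p\lesssim m^{1/p}\sqrt{\min\{p,\log m\}}$. So with such a matrix no decoder gains more than a factor of order $\sqrt{\log m}$ from oversampling.

Put
$$
L=\log\frac{eN}{s},\qquad R=\frac{m}{sL},\qquad d=\frac{L}{\log R},\qquad q_*=3-\frac2p,\qquad
\Lambda_q(s)=\begin{cases}s,&q<2,\\ s^{2-2/q}\log^7(2s),&q\geqslant2.\end{cases}
$$
When $12sL\leqslant m\leqslant N$ we have $1\leqslant\log R\leqslant L$, and hence $1\leqslant d\leqslant L$. Note also that $2\leqslant q_*\leqslant p$ for $p\geqslant2$.

\begin{theorem}\label{main}
Let $2\leqslant p\leqslant\infty$ and $1\leqslant q<q_*$. There is a constant $C_q$ such that, whenever
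\begin{equation}\label{range}
\max\{2k,\ C_q\Lambda_q(s)L\}\leqslant m\leqslant N,
\end{equation}
we have
\begin{equation}\label{rate}
\inf_{\Phi\text{ admissible}}E_{p,q}(\Phi)\ \asymp_{p,q}\ \mathcal E:=m^{1/p-1/2}\Big(k^{1/q-1/p}+s^{1/q-1/p}d^{1/2-1/p}\Big).
\end{equation}
More precisely, there is an admissible $\Phi$, depending on $\T$ but not on $p$, with the following property. If $\theta\in(0,1]$ and $\theta k^{1-1/q}\leqslant s^{1-1/q}$, then for all $x\in\R^N$ and all $y$ with $\|y-\Phi x\|_p\leqslant\epsilon$, every solution of \eqref{model} satisfies
\begin{equation}\label{guarantee}
\|\hat x-x\|_q\lesssim_{p,q}\mathcal E\,\frac{\epsilon}{m^{1/p}}+s^{1/q-1}\sigma_s(x_{\T^c})_1 .
\end{equation}
\end{theorem}

For $q=2<p$ the rate is $((k+sd)/m)^{1/2-1/p}$. Thus an index in the prior support costs one unit, and an index missed by it costs $d$ units. The next lemma shows that neither cost can be avoided.

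\begin{lemma}\label{lower}
Let $\Phi$ be admissible, $2\leqslant p\leqslant\infty$ and $1\leqslant q\leqslant\infty$.
\begin{enumerate}
\item[(a)] If $12sL\leqslant m\leqslant N$, there is an $s$-sparse $h\neq0$ with $\sqrt m\,\|h\|_q\gtrsim s^{1/q-1/p}d^{1/2-1/p}\|\Phi h\|_p$.
\item[(b)] If $k\geqslant1$, there is an $h\ne0$ supported on $\T$ with $\sqrt m\,\|h\|_q\gtrsim k^{1/q-1/p}\|\Phi h\|_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $c\in(0,1)$ with $c(\log(3e/c)+2)<1/12$. If $csd<1$, then $s$ and $d$ are bounded and $h=e_1$ works, because $\|\Phi e_1\|_p\leqslant\sqrt m$. Otherwise put $r=\lfloor csd\rfloor$, so that $csd/2\leqslant r\leqslant m$, and put $t=\lfloor s/2\rfloor\geqslant s/3$.

By \cite[Lemma 2.3]{FPRU} there is a family $\mathcal U$ of $t$-element subsets of $[N]$, any two of which share fewer than $t/2$ elements, with $|\mathcal U|\geqslant(N/(4t))^{t/2}$. Since $N/s\geqslant4e$, this gives $\log|\mathcal U|\geqslant sL/12$. For each $I\in\mathcal U$ choose a vector $x^I$ with entries $\pm1$ on $I$ and $0$ elsewhere such that $\|\Phi x^I\|_2^2\leqslant tm$. This is possible because the inequality holds on average over the signs.

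Let $z^I\in\mathbb Z^m$ be obtained by rounding each coordinate of $\sqrt{r/(tm)}\,\Phi x^I$ towards zero. Then $\|z^I\|_1\leqslant\|z^I\|_2^2\leqslant r$. The number of such integer vectors is at most $\binom{2m+r}{r}\leqslant(3em/r)^r$. The function $u\mapsto u\log(3em/u)$ increases on $(0,m]$, and $m/(sd)=R\log R\leqslant R^2$. Therefore
$$
r\log\frac{3em}{r}\leqslant csd\Big(\log\frac{3e}{c}+2\log R\Big)\leqslant csL\Big(\log\frac{3e}c+2\Big)<\frac{sL}{12}.
$$
Hence $z^I=z^J$ for some $I\neq J$. The vector $h=x^I-x^J$ is $s$-sparse and satisfies
$$
\|h\|_q\geqslant t^{1/q},\qquad\|\Phi h\|_2\leqslant2\sqrt{tm},\qquad\|\Phi h\|_\infty\leqslant2\sqrt{tm/r}.
$$
By \eqref{interp}, $\|\Phi h\|_p\leqslant2\sqrt{tm}\,r^{1/p-1/2}$, which proves (a).

(b) Let $g$ be a standard Gaussian vector on $\T$, and let $a_i$ be the $i$-th row of $\Phi$ restricted to $\T$. Then $\sum_i\|a_i\|_2^2\leqslant mk$. By Markov's inequality, $\|\Phi g\|_2^2\leqslant2mk$ with probability at least $1/2$. A standard normal variable lies in $[-u,u]$ with probability at least $e^{-C/u^2}$ for every $u>0$. Hence $|\langle a_i,g\rangle|\leqslant\sqrt m$ with probability at least $\exp(-C\|a_i\|_2^2/m)$.

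These $m+1$ events are symmetric convex sets. By the Gaussian correlation inequality \cite{Roy}, the probability of their intersection is at least the product of their probabilities, and so at least $\frac12e^{-Ck}$. On the other hand,
$$
\mathbb P(\|g\|_1\leqslant c'k)\leqslant\frac{(2c'k)^k}{k!\,(2\pi)^{k/2}}\leqslant(3c')^k<\tfrac12e^{-Ck}
$$
for a small absolute constant $c'$. So the intersection contains a vector $h$ with $\|h\|_1>c'k$. It satisfies $\|h\|_q\geqslant c'k^{1/q}$, and $\|\Phi h\|_p\leqslant\sqrt{2m}\,k^{1/p}$ by \eqref{interp}.
\end{proof}

\subsection{$\omega$-RNSP$_{p,q}$ with the optimal constant}

The upper bounds rest on the following null space inequality.

\begin{proposition}\label{construction}
Let $1\leqslant q\leqslant3$, $0<\rho<1$ and $C_q\rho^{-2}\Lambda_q(s)L\leqslant m\leqslant N$, where $C_q$ depends only on $q$ and is absolute for $q\geqslant2$. There is a matrix $\Psi$ with $N$ columns and at most $m/2$ rows that obeys the bounds in \eqref{adm} and has the following property. For all $p\in[2,\infty]$ with $q\leqslant q_*$, all $v\in\R^N$ and all $|S|\leqslant s$,
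\begin{equation}\label{nsp}
\|v_S\|_q\leqslant\rho\,s^{1/q-1}\|v\|_1+C_\rho W\,\frac{s^{1/q-1/p}d^{1/2-1/p}}{\sqrt m}\,\|\Psi v\|_p,
\end{equation}
where
$$
W=\sum_{l=0}^{\lceil\log_2s\rceil}(1+l)^3\,2^{-l(q_*-q)/(2q)} .
$$
The same holds after any change of the signs of the entries of $\Psi$.
\end{proposition}

Thus $W\lesssim_{p,q}1$ when $q<q_*$, and $W\lesssim\log^4(2s)$ whenever $q\leqslant q_*$.

We need two facts about expanders. For a matrix $G$ and a set $U$ of columns, let $\Gamma(U)$ be the set of rows with a nonzero entry in some column of $U$. We call $G$ a \emph{$(u,\varepsilon)$-expander of degree $D$} if its entries lie in $\{0,\pm1\}$, each column has $D$ nonzero entries, and $|\Gamma(U)|\geqslant(1-\varepsilon)D|U|$ whenever $|U|\leqslant u$. The first lemma is the usual probabilistic construction, with control of the row weights.

\begin{lemma}\label{exist}
Let $1\leqslant u\leqslant N$, $0<\varepsilon\leqslant1$ and $\lambda\geqslant e$. Let $D$ and $B$ be integers with
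$$
\varepsilon D\geqslant\max\Big\{1,\frac{2\log(eN/u)}{\log\lambda}\Big\},\qquad\frac{e\lambda u}{\varepsilon}\leqslant B\leqslant N.
$$
Then there is a $(u,\varepsilon)$-expander of degree $D$ with $N$ columns, at most $2DB$ rows, and at most $2N/B$ nonzero entries in each row.
\end{lemma}

\begin{proof}
Take $D$ blocks of $B$ rows. In each block, let each column place a $1$ in a uniformly random row, all choices being independent. Fix a set of $t\leqslant u$ columns and reveal its $tD$ choices in turn. Each choice lands in an already occupied row with conditional probability at most $t/B$. By the Chernoff bound, at least $\varepsilon tD$ of them do so with probability at most $(et/(\varepsilon B))^{\varepsilon tD}\leqslant(t/(\lambda u))^{\varepsilon tD}$. Hence expansion fails with probability at most
$$
\sum_{t=1}^{u}\Big(\frac{eN}{t}\cdot\frac tu\cdot\lambda^{-\varepsilon D}\Big)^t\leqslant\sum_{t\geqslant1}e^{-t}<1 .
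$$
Now split each row into as few rows as possible with at most $\lceil N/B\rceil\leqslant2N/B$ nonzero entries each. This leaves at most $2B$ rows per block and does not decrease any $|\Gamma(U)|$.
\end{proof}

The second lemma is a version of the null space inequality of \cite{BGIKS}. What matters here is that only the $tD$ rows of $\Gamma(S)$ are used.

\begin{lemma}\label{expnsp}
Let $G$ be a $(2t,\varepsilon)$-expander of degree $D$, and let $S$ index $t$ largest entries of $v$ in absolute value. Then, for $1\leqslant p\leqslant\infty$,
$$
\|v_S\|_1\leqslant4\varepsilon\|v\|_1+t^{1-1/p}D^{-1/p}\|Gv\|_p .
$$
\end{lemma}

\begin{proof}
Relabel the columns so that $|v_1|\geqslant|v_2|\geqslant\cdots$ and $S=[t]$. Call a nonzero entry $G_{ij}$ \emph{late} if $i\in\Gamma(S)$ and row $i$ has a nonzero entry in an earlier column. Let $c_j$ be the number of late entries in column $j$. Every row of $\Gamma(S)$ has exactly one nonzero entry that is not late, and it lies in a column of $S$. By the triangle inequality in each row,
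\begin{equation}\label{late}
\sum_{i\in\Gamma(S)}|(Gv)_i|\geqslant\sum_{j\in S}(D-c_j)|v_j|-\sum_{j=1}^Nc_j|v_j|\geqslant D\|v_S\|_1-2\sum_{j=1}^Nc_j|v_j| .
\end{equation}

We claim that $\sum_{j\leqslant r}c_j\leqslant2\varepsilon Dr$ for every $r$. For $r\leqslant t$ the sum equals $Dr-|\Gamma([r])|\leqslant\varepsilon Dr$. For $r>t$, partition $\{t+1,\ldots,r\}$ into at most $r/t$ sets $U$ of size at most $t$. For each of them, $|\Gamma(S\cup U)|\leqslant\sum_{j\in S\cup U}(D-c_j)$, so expansion gives $\sum_{j\in S\cup U}c_j\leqslant2\varepsilon Dt$. Summing over $U$ proves the claim.

Summation by parts now gives $\sum_jc_j|v_j|\leqslant2\varepsilon D\|v\|_1$. By H\"older's inequality, the left side of \eqref{late} is at most $(tD)^{1-1/p}\|Gv\|_p$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{construction}]
For $0\leqslant l\leqslant\lceil\log_2s\rceil$ put
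$$
s_l=\lceil2^{-l}s\rceil,\qquad\varepsilon_l=\frac{\rho\,2^{-l(1-1/q)}}{16(1+l)^2},\qquad A_l=\max\{1,(1+l)^72^{l(1-2/q)}\}.
$$
Then $2^{-l}s\leqslant s_l\leqslant2^{1-l}s$, $s_l\leqslant2s_{l+1}$, and the last $s_l$ equals $1$. Let $C_0$ be a large absolute constant. For a suitable $C_q$, the hypothesis on $m$ gives $R\geqslant C_0\rho^{-2}A_l$ for all $l$. Define
$$
\lambda_l=\frac{e\rho^2R}{C_0A_l},\qquad D_l=\Big\lceil\frac{2(1+l)L}{\varepsilon_l\log\lambda_l}\Big\rceil,\qquad B_l=\Big\lfloor\frac{m}{8(1+l)^2D_l}\Big\rfloor .
$$

We check the hypotheses of Lemma \ref{exist} with $u=2s_l$. We have $1\leqslant\log\lambda_l\leqslant1+\log R\leqslant2L$ and $\log(eN/u)\leqslant(1+l)L$. So the condition on $D_l$ holds, and
\begin{equation}\label{Dl}
D_l\leqslant\frac{4(1+l)L}{\varepsilon_l\log\lambda_l}\leqslant\frac{4(1+l)L}{\varepsilon_l}.
\end{equation}
Since $u\leqslant2^{2-l}s$, it follows that
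$$
\frac{m}{8(1+l)^2D_l}\cdot\frac{\varepsilon_l}{e\lambda_lu}\geqslant\frac{R\,2^l\varepsilon_l^2}{128e(1+l)^3\lambda_l}\geqslant\frac{C_0}{2^{15}e^2}\geqslant2 .
$$
Hence $e\lambda_lu/\varepsilon_l\leqslant B_l\leqslant N$, and also $B_l\geqslant m/(16(1+l)^2D_l)$.

Let $G_l$ be the resulting $(2s_l,\varepsilon_l)$-expander, with any signs, and let $\Psi$ be the vertical stack of the matrices $\sqrt{B_l/2}\,G_l$. It has at most $\sum_l2D_lB_l\leqslant m/2$ rows. Each row has squared norm at most $N$, and each column has squared norm $\sum_lD_lB_l/2\leqslant m$.

Next, $\log R\leqslant\log\lambda_l+\log(C_0\rho^{-2}A_l)\lesssim_\rho(1+l)\log\lambda_l$. So the first inequality in \eqref{Dl} gives
\begin{equation}\label{Dl2}
D_l\lesssim_\rho(1+l)^4\,2^{l(1-1/q)}\,d .
\end{equation}
Let $v_1^*\geqslant v_2^*\geqslant\cdots$ be the absolute values of the entries of $v$, and put $V_l=v_1^*+\cdots+v_{s_l}^*$. Lemma \ref{expnsp} and the lower bound on $B_l$ yield
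\begin{equation}\label{Vl}
V_l\leqslant4\varepsilon_l\|v\|_1+6(1+l)\,s_l^{1-1/p}D_l^{1/2-1/p}\,\frac{\|\Psi v\|_p}{\sqrt m}.
\end{equation}
There are at most $s_l$ indices $j$ with $s_l<j\leqslant s_{l-1}$, and each of them has $v_j^*\leqslant V_l/s_l$. The remaining entry $v_1^*$ equals the last $V_l$. Therefore
$$
\|v_S\|_q\leqslant2\sum_ls_l^{1/q-1}V_l .
$$

Insert \eqref{Vl}. The terms containing $\|v\|_1$ contribute at most
$$
\tfrac12\rho\,s^{1/q-1}\|v\|_1\sum_l(1+l)^{-2}\leqslant\rho\,s^{1/q-1}\|v\|_1 .
$$
For the other terms, \eqref{Dl2} and $q\leqslant p$ give
$$
(1+l)\,s_l^{1/q-1/p}D_l^{1/2-1/p}\lesssim_\rho s^{1/q-1/p}d^{1/2-1/p}(1+l)^3\,2^{-\kappa l},
$$
where
$$
\kappa=\Big(\frac1q-\frac1p\Big)-\Big(1-\frac1q\Big)\Big(\frac12-\frac1p\Big)=\frac{q_*-q}{2q}.
$$
Summing over $l$ proves \eqref{nsp}.
\end{proof}

The passage from a null space inequality to recovery is standard. We record the form that we need.

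\begin{lemma}\label{recover}
Let $\|y-\Phi x\|_p\leqslant\epsilon$, let $\hat x$ solve \eqref{model}, and put $v=\hat x-x$ and $u=v_{\T^c}$. Suppose that $\|u_S\|_q\leqslant\frac14s^{1/q-1}\|u\|_1+\beta$ for all $|S|\leqslant s$. Then
$$
\|u\|_q+s^{1/q-1}\|u\|_1\lesssim\beta+s^{1/q-1}\big(\sigma_s(x_{\T^c})_1+\theta\|v_{\T}\|_1\big).
$$
\end{lemma}

\begin{proof}
Since $x$ is feasible, $\|\hat x\|_{\omega,1}\leqslant\|x\|_{\omega,1}$, and so $\|x_{\T^c}+u\|_1\leqslant\|x_{\T^c}\|_1+\theta\|v_{\T}\|_1$. Let $S$ index $s$ largest entries of $x_{\T^c}$. The triangle inequality gives
$$
\|u\|_1\leqslant2\|u_S\|_1+2\sigma_s(x_{\T^c})_1+\theta\|v_{\T}\|_1 .
$$
By hypothesis, $\|u_S\|_1\leqslant s^{1-1/q}\|u_S\|_q\leqslant\frac14\|u\|_1+s^{1-1/q}\beta$. This gives the bound on $\|u\|_1$. If $S'$ indexes $s$ largest entries of $u$, then $\|u\|_q\leqslant\|u_{S'}\|_q+s^{1/q-1}\|u\|_1$, and the bound on $\|u\|_q$ follows.
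\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound in \eqref{rate} follows from \eqref{twopoint} and Lemma \ref{lower}.

For the upper bound, take $\Psi$ from Proposition \ref{construction} with $\rho=1/4$, and replace its columns in $\T$ by zero. Add the $k$ rows $\sqrt m\,e_j^T$, $j\in\T$, and then add zero rows until there are $m$ rows. The resulting matrix $\Phi$ is admissible.

Let $v=\hat x-x$ and $u=v_{\T^c}$. Since $\|\Phi v\|_p\leqslant2\epsilon$, we have
$$
\|\Psi u\|_p\leqslant2\epsilon,\qquad\|v_{\T}\|_q\leqslant2k^{1/q-1/p}\epsilon/\sqrt m .
$$
By \eqref{nsp}, Lemma \ref{recover} applies with $\beta\lesssim_{p,q}s^{1/q-1/p}d^{1/2-1/p}\epsilon/\sqrt m$. The condition on $\theta$ gives $\theta s^{1/q-1}\|v_{\T}\|_1\leqslant\|v_{\T}\|_q$. Adding the bounds on $\|u\|_q$ and $\|v_{\T}\|_q$ proves \eqref{guarantee}. For $x\in\Sigma$ and $\epsilon=m^{1/p}$ this is the upper bound in \eqref{rate}.
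\end{proof}

\begin{remark}\label{rnsp}
The property $\omega$-RNSP$_{p,q}$ of \cite{LL} asks that
$$
\|v_S\|_q\leqslant\rho\,s^{1/q-1}\|v_{S^c}\|_{\omega,1}+\gamma\|\Phi v\|_p\qquad\text{for all $v$ and all }|S|\leqslant s .
$$
Let $p\geqslant2$, $1\leqslant q<q_*$ and $C_q(\rho\theta)^{-2}\Lambda_q(s)L\leqslant m\leqslant N$. Then the smallest $\gamma$ available to an admissible matrix satisfies
$$
\gamma\asymp_{p,q,\rho,\theta}s^{1/q-1/p}d^{1/2-1/p}m^{-1/2}.
$$
The lower bound is Lemma \ref{lower}(a). For the upper bound, apply Proposition \ref{construction} with $\rho\theta/2$ in place of $\rho$, and use $\|v\|_1\leqslant s^{1-1/q}\|v_S\|_q+\theta^{-1}\|v_{S^c}\|_{\omega,1}$. One matrix then serves all weights in $[\theta,1]^N$. The value obtained for Gaussian matrices in \cite{DLR,LL} is of order $m^{-1/p}$.
\end{remark}

\subsection{With large $q$}

In this subsection and the next, $k=0$, so all weights equal $1$. Define
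\begin{equation}\label{F}
\mathcal F=\max\Big\{m^{1/p-1/2}s^{1/q-1/p},\ \ \Big(\frac sm\Big)^{1-1/p},\ \ m^{1/p-1/2}s^{1/q_*-1/p}\Big\}.
\end{equation}
The third term is at most the first when $q\leqslant q_*$, and at most the second when $m\leqslant s^{2-2/q_*}$. Here $2-2/q_*=4(p-1)/(3p-2)$, which is read as $4/3$ for $p=\infty$.

\begin{theorem}\label{largeq}
Let $k=0$, $2\leqslant p,q\leqslant\infty$ and $CsL\log^7(2s)\leqslant m\leqslant N/2$.
\begin{enumerate}
\item[(a)] There is an admissible $\Phi$ such that, for every $s$-sparse $x$ and every $y$ with $\|y-\Phi x\|_p\leqslant\epsilon$, every solution of \eqref{model} satisfies
$$
\|\hat x-x\|_q\lesssim\mathcal F\,(\log N)^9\,\epsilon/m^{1/p}.
$$
This remains true after any change of the signs of the entries of $\Phi$.
\item[(b)] If $q\leqslant q_*$ or $m\leqslant s^{2-2/q_*}$, then every admissible $\Phi$ has $E_{p,q}(\Phi)\gtrsim\mathcal F/\log m$.
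\item[(c)] Let $N\geqslant m^2$ and $0<\eta<1$, and let $\Phi$ be obtained from any admissible matrix by multiplying its entries by independent uniform signs. Then $E_{p,q}(\Phi)\gtrsim\sqrt\eta\,\mathcal F/\log^2N$ with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

For the lower bounds we first cancel one column by a dense combination of the others, and then make the combination sparse. The second step uses Maurey's method, with a sampling distribution chosen to control each row separately.

\begin{lemma}\label{sample}
Let $\Phi$ be admissible, $m\geqslant2$ and $p\geqslant2$. Let $g\in\R^N$ satisfy $g_{j_0}=0$, $\|g\|_1\leqslant a$ and $N\|g\|_2^2\leqslant b$. Then there is an $s$-sparse $h$ with $h_{j_0}=1$ and
$$
\|\Phi h\|_p\leqslant\|\Phi(e_{j_0}+g)\|_p+Cs^{1/p-1}\big(a\sqrt m+\sqrt{bs}\big)\log m .
$$
\end{lemma}

\begin{proof}
We may assume that $g\neq0$. Draw an index $J$ from the distribution
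$$
\pi_j=\frac12\Big(\frac{|g_j|}{\|g\|_1}+\frac{g_j^2}{\|g\|_2^2}\Big),
$$
and put $Z=g_Je_J/\pi_J$. Then $\E Z=g$. By \eqref{adm}, $\|\Phi Z\|_2\leqslant2a\sqrt m$, and for every row $i$,
$$
\E(\Phi Z)_i^2\leqslant2\|g\|_2^2\sum_j\Phi_{ij}^2\leqslant2b .
$$
Let $\bar Z$ be the average of $s-1$ independent copies of $Z$, and put $M=a\sqrt m+\sqrt{bs}$. Independence gives $\E\|\Phi(\bar Z-g)\|_2^2\lesssim M^2/s$. Bernstein's inequality and a union bound over the rows give
$$
\E\|\Phi(\bar Z-g)\|_\infty\lesssim\sqrt{\frac{b\log m}{s}}+\frac{a\sqrt m\log m}{s}\lesssim\frac{M\log m}{s}.
$$
By Markov's inequality, some realization satisfies both bounds up to a constant. Take $h=e_{j_0}+\bar Z$ and apply \eqref{interp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{largeq}]
(a) Let $q_0$ be the largest $r\in[2,\min\{q,q_*\}]$ with $m\geqslant Cs^{2-2/r}L\log^7(2s)$. Apply Proposition \ref{construction} with $\rho=1/4$ and Lemma \ref{recover}, both with the exponent $q_0$. This gives
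$$
\|\hat x-x\|_q\leqslant\|\hat x-x\|_{q_0}\lesssim\log^4(2s)\sqrt L\;m^{1/p-1/2}s^{1/q_0-1/p}\,\frac{\epsilon}{m^{1/p}} .
$$
If $q_0=\min\{q,q_*\}$, then $m^{1/p-1/2}s^{1/q_0-1/p}\leqslant\mathcal F$. Otherwise $m=Cs^{2-2/q_0}L\log^7(2s)$, and the same quantity equals $(s/m)^{1-1/p}(CL\log^7(2s))^{1/2}$. Both cases give (a).

(b) Lemma \ref{lower}(a) shows that $E_{p,q}(\Phi)$ is at least a constant times the first term of \eqref{F}. For the second term we use the projection argument of Gluskin (see \cite{NNW}). Let $P$ be the orthogonal projection onto the row space of $\Phi$. Its trace is at most $m$, so $\tau:=P_{j_0j_0}\leqslant m/N\leqslant1/2$ for some $j_0$. Define $g$ by
$$
e_{j_0}+g=(I-P)e_{j_0}/(1-\tau).
$$
Then $g_{j_0}=0$, $\Phi(e_{j_0}+g)=0$, and $\|g\|_2^2=\tau/(1-\tau)\leqslant2m/N$. Lemma \ref{sample} with $a=\sqrt{2m}$ and $b=2m$ gives an $s$-sparse $h$ with $\|h\|_q\geqslant1$ and $\|\Phi h\|_p\lesssim s^{1/p-1}m\log m$. By \eqref{twopoint},
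$$
E_{p,q}(\Phi)\gtrsim(s/m)^{1-1/p}/\log m .
$$
These two lower bounds hold for all parameters in the theorem. Under the hypothesis of (b), the third term of \eqref{F} does not exceed the larger of the first two.

(c) It remains to treat the third term of \eqref{F}. Write $\Phi_{ij}=\xi_{ij}A_{ij}$, where $A_{ij}\geqslant0$ is deterministic and the $\xi_{ij}$ are independent uniform signs. Let $r_{ij}$ be the number of indices $j'$ with $A_{ij'}\geqslant A_{ij}$. In each row, $\sum_j1/r_{ij}\leqslant1+\log N$. So there is a deterministic $j_0$ with
$$
\sum_{i=1}^m\frac1{r_{ij_0}}\leqslant\frac{m(1+\log N)}{N}=:\zeta\leqslant\frac12 .
$$
In particular, each set $J_i=\{j\neq j_0:A_{ij}\geqslant A_{ij_0}\}$ is nonempty, and $\sum_i1/|J_i|\leqslant2\zeta$.

Put $D=s^{1-1/q_*}\geqslant\sqrt s$ and $H=\{i:A_{ij_0}>\sqrt{m/D}\}$, so that $|H|\leqslant D$. For $i\in H$ define
$$
g^{(i)}=-\frac1{|J_i|}\sum_{j\in J_i}\frac{\Phi_{ij_0}}{\Phi_{ij}}\,e_j,\qquad\text{and put}\qquad g=\sum_{i\in H}g^{(i)} .
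$$
Then $\|g^{(i)}\|_1\leqslant1$, $\|g^{(i)}\|_2^2\leqslant1/|J_i|$ and $(\Phi g^{(i)})_i=-\Phi_{ij_0}$. Consequently $\|g\|_1\leqslant D$ and
$$
\Phi(e_{j_0}+g)=(\Phi_{j_0})_{H^c}+w,\qquad w_{i'}=\sum_{i\in H\setminus\{i'\}}\ \sum_{j\in J_i}\Phi_{i'j}\,g^{(i)}_j .
$$
The $(i,j)$ term of $w_{i'}$ is a deterministic multiple of $\xi_{i'j}\xi_{ij}\xi_{ij_0}$, so distinct terms are orthogonal. The terms of $g_j=\sum_ig_j^{(i)}$ are orthogonal as well. Hence $\E\|g\|_2^2\leqslant2\zeta$, and the bound on the column norms gives $\E\|w\|_2^2\leqslant2m\zeta$. Since $N\geqslant m^2$, Markov's inequality shows that with probability at least $1-\eta$,
$$
N\|g\|_2^2\lesssim\eta^{-1}m\log N,\qquad\|w\|_p^2\leqslant\|w\|_2^2\lesssim\eta^{-1}\log N .
$$

By \eqref{interp}, $\|(\Phi_{j_0})_{H^c}\|_p\leqslant\sqrt m\,D^{1/p-1/2}$. The choice of $D$ gives
$$
D^{1/p-1/2}=Ds^{1/p-1}=s^{1/p-1/q_*}\geqslant m^{-1/2}.
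$$
Lemma \ref{sample} with $a=D$ therefore yields an $s$-sparse $h$ with $\|h\|_q\geqslant1$ and
$$
\|\Phi h\|_p\lesssim\eta^{-1/2}\sqrt m\,s^{1/p-1/q_*}\log^2N .
$$
Now apply \eqref{twopoint}.
\end{proof}

\begin{remark}
For $p=q=\infty$ the rate is $\mathcal F=\max\{s/m,\ s^{1/3}/\sqrt m\}$, with a change of regime at $m=s^{4/3}$. Part (c) shows that the threshold $q_*$ in Theorem \ref{main} cannot be raised by randomly signed matrices when $N\geqslant m^2$. We have not proved a matching lower bound for arbitrary matrices when both $q>q_*$ and $m>s^{2-2/q_*}$. We also do not know whether the factor $\log^7(2s)$ in \eqref{range} can be removed for $q\geqslant2$.
\end{remark}

\subsection{With bounded entries}

The entries of the matrices above can be as large as a constant times $\sqrt{m/d}$. The next theorem describes what remains possible when the entries are limited.

\begin{theorem}\label{bounded}
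Let $k=0$, $2\leqslant p,q\leqslant\infty$, $Cs\log N\leqslant m\leqslant N$ and $K\geqslant1$. Put
$$
t=\min\{s,\lfloor K^2\rfloor\},\qquad\mathcal G=K^{2/p-1}\,t^{\max\{1/q-1/p,\,0\}} .
$$
\begin{enumerate}
\item[(a)] Every admissible $\Phi$ with $|\Phi_{ij}|\leqslant K$ has $E_{p,q}(\Phi)\gtrsim\mathcal G/\min\{p,\log m\}$.
\item[(b)] If $m\geqslant CK^2s\log N$, there is an admissible $\Phi$ with $|\Phi_{ij}|\leqslant K$ such that, for all $x\in\R^N$ and all $y$ with $\|y-\Phi x\|_p\leqslant\epsilon$, every solution of \eqref{model} satisfies
$$
\|\hat x-x\|_q\lesssim\mathcal G\,\frac{\epsilon}{m^{1/p}}+t^{1/q-1/2}\,\frac{\sigma_s(x)_1}{\sqrt s}.
$$
\end{enumerate}
\end{theorem}

For $K^2\leqslant s$ we have $\mathcal G\asymp K^{2/\min\{p,q\}-1}$. In this range there is a gain polynomial in $K$ exactly when both $p$ and $q$ exceed $2$.

\begin{proof}
(a) If $q\geqslant p$, take $h=e_1$ in \eqref{twopoint} and note that $\|\Phi e_1\|_p\leqslant m^{1/p}K^{1-2/p}$ by \eqref{interp}.

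Let $q<p$. Choose $t$ disjoint sets of $\lfloor N/t\rfloor$ columns. Pick one index uniformly from each set, independently, and let $h$ carry independent uniform signs on these indices. Each $(\Phi h)_i$ is a sum of independent symmetric variables $Y_j$ with $|Y_j|\leqslant K$ and $\sum_j\E Y_j^2\leqslant2t$. Put $r=\min\{p,\log m\}\geqslant2$. Rosenthal's inequality, with a constant of order at most $r$ \cite{JSZ}, and $t\leqslant K^2$ give
$$
\big(\E|(\Phi h)_i|^r\big)^{1/r}\lesssim r\Big[\Big(\sum_j\E Y_j^2\Big)^{1/2}+\Big(\sum_j\E|Y_j|^r\Big)^{1/r}\Big]\lesssim rK\Big(\frac t{K^2}\Big)^{1/p}.
$$
So some realization satisfies $m^{-1/r}\|\Phi h\|_r\lesssim rK^{1-2/p}t^{1/p}$. By the choice of $r$, $m^{-1/p}\|z\|_p\leqslant e\,m^{-1/r}\|z\|_r$ for all $z\in\R^m$. Since $\|h\|_q=t^{1/q}$, (a) follows from \eqref{twopoint}.

(b) The matrix has two blocks. The first is a $\pm1$ matrix $\Phi'$ with $\lfloor m/2\rfloor$ rows such that
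\begin{equation}\label{dense}
\|v_S\|_2\leqslant\frac{\|v\|_1}{4\sqrt s}+\frac{C}{\sqrt m}\|\Phi'v\|_2\qquad\text{for all $v$ and all }|S|\leqslant s .
\end{equation}
It exists because a normalized random sign matrix with this many rows has a small restricted isometry constant of order $2s$, which implies \eqref{dense} \cite[Theorems 6.13 and 9.2]{FR}.

For the second block put $B=\lfloor K^2\rfloor$ and $D=\lfloor m/(2B)\rfloor$. Let $G$ have $D$ groups of $B$ rows. In each group, each column independently places a uniform sign in a uniformly random row. For $i\ne j$, the inner product $\langle G_i,G_j\rangle$ is a sum of $D$ independent symmetric variables, each bounded by $1$ and of variance $1/B$. By the inequalities of Bernstein and Chernoff and a union bound, there is a realization in which every row has at most $2N/B$ nonzero entries and
$$
\mu:=\max_{i\ne j}\frac{|\langle G_i,G_j\rangle|}{D}\lesssim\sqrt{\frac{\log N}{m}}+\frac{K^2\log N}{m}.
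$$
If the constant in the hypothesis on $m$ is large enough, then $\mu\leqslant1/(4\sqrt{st})$. Let $\Phi$ be the stack of $\Phi'$ and $\sqrt{B/2}\,G$, completed by zero rows. It is admissible and its entries are at most $K$.

Let $|U|\leqslant t$, and let $G_U$ be the corresponding column submatrix. We have $\|G_U^T\|_{2\to2}^2\leqslant D(1+t\mu)\leqslant2D$ and $\|G_U^T\|_{\infty\to\infty}\leqslant D$. The Riesz--Thorin theorem gives $\|G_U^T\|_{p\to p}\leqslant2D^{1-1/p}$. Moreover, $|v_j-D^{-1}\langle G_j,Gv\rangle|\leqslant\mu\|v\|_1$ for every $j$. It follows that
\begin{equation}\label{sparse}
\|v_U\|_q\leqslant C\mathcal G\,\frac{\|\Phi v\|_p}{m^{1/p}}+t^{1/q-1/2}\,\frac{\|v\|_1}{4\sqrt s}.
\end{equation}

Now take $v=\hat x-x$, so that $\|\Phi v\|_p\leqslant2\epsilon$. If $t=s$, then \eqref{sparse} and Lemma \ref{recover} prove (b). If $t<s$, then $t\asymp K^2$ and $t^{1/q-1/2}\lesssim\mathcal G$. By \eqref{dense}, H\"older's inequality and Lemma \ref{recover} with exponent $2$,
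$$
\|v\|_2+\frac{\|v\|_1}{\sqrt s}\lesssim\frac{\epsilon}{m^{1/p}}+\frac{\sigma_s(x)_1}{\sqrt s}.
$$
Let $U$ index $t$ largest entries of $v$. Then $\|v\|_q\leqslant\|v_U\|_q+t^{1/q-1/2}\|v\|_2$, and \eqref{sparse} completes the proof.
\end{proof}

\section{Application to the Uniform Quantizer}
\label{sec:quant}

Quantization noise is determined by the signal, so one might expect it to be easier to remove than arbitrary bounded noise. We show that for the undithered quantizer \eqref{quant} all the lower bounds above remain valid, even if small signals are excluded. For $r\geqslant0$ define
$$
\mathcal D_q(\Phi;r)=\inf_\Delta\ \sup\big\{\|\Delta(Q_\alpha[\Phi x])-x\|_q:\ x\in\Sigma,\ \|x\|_2\geqslant r\big\}.
$$

\begin{proposition}\label{dirichlet}
For every matrix $\Phi$, every $r\geqslant0$ and every $h\in\Sigma\setminus\{0\}$,
$$
\frac\alpha4\,\frac{\|h\|_q}{\|\Phi h\|_\infty}\leqslant\mathcal D_q(\Phi;r)\leqslant\frac\alpha2\,E_{\infty,q}(\Phi).
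$$
\end{proposition}

\begin{proof}
The upper bound follows by scaling, because $\|Q_\alpha[z]-z\|_\infty\leqslant\alpha/2$.

For the lower bound put $z=\Phi h$. If $z=0$, all multiples of $h$ have the same measurements and $\mathcal D_q(\Phi;r)=\infty$. Otherwise put
$$
\tau=\frac{\alpha}{\|z\|_\infty},\qquad\delta=\frac\tau8\min_{z_i\neq0}|z_i|\leqslant\frac\alpha8 .
$$
By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $t_0$ such that every $t_0z_i$ is within $\delta$ of $\alpha\mathbb Z$. Choose one with $t_0\|h\|_2\geqslant r$. If $z_i\neq0$ and $\tau/4\leqslant t\leqslant3\tau/4$, then $2\delta\leqslant t|z_i|\leqslant3\alpha/4$. So $(t_0+t)z_i$ stays in a single bin as $t$ varies in this interval. The signals $(t_0+\tau/4)h$ and $(t_0+3\tau/4)h$ therefore have the same quantized measurements. Every decoder has error at least $\tau\|h\|_q/4$ on one of them.
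\end{proof}

Each lower bound in Section \ref{sec:main} was proved by exhibiting a vector $h\in\Sigma$ for \eqref{twopoint}. Hence the cases $p=\infty$ of Theorems \ref{main}, \ref{largeq} and \ref{bounded} hold with $\mathcal D_q(\Phi;r)/\alpha$ in place of $E_{\infty,q}(\Phi)$. The Euclidean case reads as follows.

\begin{theorem}\label{quantized}
If $s\geqslant2$ and $\max\{2k,\ CsL\log^7(2s)\}\leqslant m\leqslant N$, then for every $r\geqslant0$,
$$
\inf_{\Phi\text{ admissible}}\mathcal D_2(\Phi;r)\asymp\frac{\alpha}{\sqrt m}\left(k+\frac{s\log(eN/s)}{\log\big(m/(s\log(eN/s))\big)}\right)^{1/2}.
$$
This order is attained by the matrix of Theorem \ref{main} and the linear program $\omega$-BPDQ$_\infty$, with $\epsilon=\alpha/2$ and any $\theta\in(0,1]$ such that $\theta^2k\leqslant s$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{guarantee} with $p=\infty$ and $q=2$. The lower bound follows from Lemma \ref{lower} and Proposition \ref{dirichlet}.
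\end{proof}

\begin{remark}
The theorem concerns the worst case over all signals in $\Sigma$, for a quantizer with a fixed bin width and no saturation. It does not exclude faster decay for a fixed signal or with a dither. The gain over Gaussian matrices requires a larger dynamic range in some measurements. Indeed, for $k=0$, Theorem \ref{bounded}(a) and Proposition \ref{dirichlet} show that if $m\geqslant Cs\log N$, every admissible matrix with entries at most $\sqrt s$ has $\mathcal D_2(\Phi;r)\gtrsim\alpha/\log m$.
\end{remark}

\end{document}
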